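# The Oracle Property for Single-Index Prediction Holds up to the Sharp Dimension Exponent 1 − 1/(2r − 1)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Single-index prediction replaces a multivariate regression function by its best approximation along one direction. For strongly mixing data from a correctly specified model whose link has $r$ derivatives, Wang and Wang obtained the oracle property with $n^\delta$ predictors, $\delta<\frac15\{1-3/(r-1)\}$. For every $r>5/4$, we show that a bias-corrected SCAD spline estimator has the oracle property whenever $\delta<1-1/(2r-1)$. The single-index model need not hold, and the law of the predictors is unknown.

This exponent is sharp for the prediction problem. Above it, no procedure selects variables consistently or attains the root-$n$ rate, even for independent Gaussian predictors. We also treat ultra-high dimension $d$, where only the number of active predictors has to obey the bound. The nonzero coefficients need only exceed $\sqrt{\log d/n}$ by an arbitrarily small power of $n$. The dimension may grow polynomially under mixing and exponentially under independence.

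**Index words:** B-spline, bias correction, diverging parameters, lower bound, misspecification, SCAD, strong mixing

## 1 Introduction

Nonparametric regression loses accuracy quickly as predictors are added. Single-index methods avoid this by smoothing along one linear combination of the predictors. The best combination is meaningful even when the regression function has no single-index form. For fixed dimension, [9] studied its estimation in projection pursuit, and [21] gave a root-$n$ spline estimator for mixing data. [1] derived finite-sample expansions which, under misspecification, require the sixth power of the total number of parameters to be small relative to $n$.

When the dimension $d$ grows, one asks for the oracle property of [8]. The inactive predictors should be discarded, and the other coefficients estimated as well as if the active set were known. Theorem 2.2 of the dissertation [18], published in [19], gives this property for a local minimizer of a SCAD-penalized spline criterion. It assumes a correct model and $d=n^\delta$ with $\delta<\frac15\{1-3/(r-1)\}$. For independent data in ultra-high dimension, Theorems 3.1 and 3.2 of [18] place the oracle estimator among the local minimizers when the sparsity exponent is below $1/4$. [23] treated quantile regression. [4] obtained an asymptotic representation for a penalized profile estimator, under conditions that keep the sparsity exponent below $1/6$.

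Other results use special designs. [24] reached $d=o(n^{1/3})$ by inverse regression. [7] gave root-$n$ inference for elliptically symmetric predictors. For Gaussian predictors, [22] gave inference on contrasts after screening, with retained dimension below $n^{1/2}$. All of these assume a single-index model.

In this article we remove the model assumption and identify the critical exponent as
$$\delta_r=1-\frac1{2r-1}.$$
For $r=6$, the admissible exponent rises from $2/25$ in [18] to $10/11$. For $r=2$, which [18] does not cover, it is $2/3$.

Our estimator differs from that of [18] by a bias correction of high order, and it draws on several existing ideas. Unbiased estimation of Taylor terms underlies [15], [11] and [3], and [2] organizes such corrections by rooted trees. [13] passed the $\sqrt n$ barrier for parametric estimating equations by the jackknife. The exponent $1-1/k$ for functionals of smoothness $k$ appears in [12]. Penalizing a quadratic approximation follows [20], and our screening is a greedy method of the type analyzed in [16]. The lower bound uses the second-moment method of [10]. The new results are the semiparametric exponent $\delta_r$, its attainment with an unknown link and design, and its sharpness.

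Section 2 describes the method, and Section 3 states the results. Section 4 contains the assumptions and proofs, and Section 5 concludes.

## 2 Methodologies

### 2.1 Single-Index Prediction Model

For each $n$, let $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ be strictly stationary, with generic copy $(X,Y)$. The law may change with $n$. Write $|\cdot|$ for the Euclidean norm, and put
$$m_\theta(u)=E(Y\mid X^T\theta=u),\qquad R(\theta)=\tfrac12E\{Y-m_\theta(X^T\theta)\}^2 .$$
The target $\theta_0$ minimizes $R$ over $\Theta_c=\{|\theta|=1,\ \theta_1\ge c\}$, where $c>0$ is fixed. We parametrize $\theta$ by $\theta^*=(\theta_2,\dots,\theta_d)^T$ and let $J=\partial\theta/\partial\theta^*$ at $\theta_0$. Put
$$U=X^T\theta_0,\quad m=m_{\theta_0},\quad e=Y-m(U),\quad S=\{j\ge2:\theta_{0,j}\ne0\},\quad \theta_{\min}=\min_{j\in S}|\theta_{0,j}|.$$
The model is correct if $E(e\mid X)=0$. We do not assume this.

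### 2.2 Estimation and Variable Selection

Suppose $d\le n^\delta$ with $0<\delta<1$, and let $r>1$. Choose
$$0<\nu<\min\{1/3,(1-\delta)/2\},\tag{2.1}$$
and set
$$\gamma=\tfrac12\min\{\tfrac{1-\delta}2-\nu,\ \tfrac13-\nu,\ (r-1)\nu\},\qquad q=\lceil1/\gamma\rceil,$$
$$N=n^\nu,\qquad\rho=n^{-2/3},\qquad T=\log^2n,\qquad M_n=\exp\sqrt{\log n}.$$
Let $\mathcal G$ be the span of the B-splines $B_j$ with knots in $N^{-1}\mathbb Z$, supports in $[-T,T]$, and a fixed degree at least $\max(r,2q+3)$. For $\beta=(\theta^*,g)$ with $g\in\mathcal G$, define
$$F_\beta=g(X^T\theta),\qquad \ell(\beta)=\tfrac12(Y-F_\beta)^2+\tfrac\rho2\int g^2 .$$

Each average $P_{\mathcal B}$ below uses its own block $\mathcal B$ of consecutive observations. Blocks are taken in the order of computation and are separated by gaps of length $n_0=\lfloor n/\log^3n\rfloor$. All have length $n_0$, except the last block $\mathcal B_*$, which takes the remaining $n-o(n)$ observations.

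1. **Pilot.** Let $\mathcal F$ be a smallest $n^{-1}$-net of $\Theta_c\times\{g\in\mathcal G:\|g\|_\infty+\|g'\|_\infty\le M_n\}$, for the sum of the Euclidean and supremum distances. Let $\tilde\beta=(\tilde\theta^*,\tilde g)$ minimize $P_{\mathcal B}(Y-F_\beta)^2$ over $\mathcal F$.

2. **Curvature.** Compute $\hat A=P_{\mathcal B}\nabla^2\ell(\tilde\beta)$, and put
$$\hat H=\hat A_{\theta\theta}-\hat A_{\theta g}\hat A_{gg}^{-1}\hat A_{g\theta},\qquad Wy=\big((\hat A^{-1}y)_\theta,\ \hat A_{gg}^{-1}y_g\big).$$

3. **Bias correction.** Define
$$\hat\Phi_{\mathcal B}(x_1,\dots,x_q)=\sum_{k=0}^q\frac1{k!}P_{\mathcal B}\nabla^{k+1}\ell(\tilde\beta)[\,\cdot\,,x_1,\dots,x_k].\tag{2.2}$$
Take a complete $q$-ary tree of height $2q$. Each leaf outputs $0$. Every other node receives $\hat x^{(1)},\dots,\hat x^{(q)}$ from its children and outputs
$$\hat x^{(1)}-W\hat\Phi_{\mathcal B}(\hat x^{(1)},\dots,\hat x^{(q)}).$$
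The root uses $\mathcal B_*$. If its output is $(\hat v,\hat b)$, set $\check\theta^*=\tilde\theta^*+\hat v$.

4. **Selection.** Let $\hat\theta^*$ be a global minimizer of
$$\hat Q(t)=\tfrac12(t-\check\theta^*)^T\hat H(t-\check\theta^*)+\sum_{j\ge2}p_\lambda(|t_j|).$$

Here $p_\lambda$ is the SCAD penalty of [8] with constant $3.7$. We use only that $p_\lambda(0)=0$, that $p_\lambda(x)\ge\lambda\min(x,\lambda)$, and that $p_\lambda(x)=2.35\lambda^2$ for $x\ge3.7\lambda$. If a step is undefined, the output is arbitrary. This event will have probability tending to zero.

### 2.3 Screening in Ultra-High Dimension

For unrestricted $d$, put $L=\log(d\vee n)$, $n'=n/L$ and $\bar s=\lfloor n^\delta/\log^3n\rfloor$. During screening only, take $N=n'^{\,\nu}$, $\rho=n'^{-2/3}$, and a fixed $q$ with $n'^{-\gamma q}\le1/n$. All screening blocks have length $n_0$.

1. For $\mathcal M\subset\{2,\dots,d\}$, let $\mathcal F_{\mathcal M}$ be the net built from the predictors $\{1\}\cup\mathcal M$. Choose $(\mathcal M,\tilde\beta)$ to minimize $P_{\mathcal B}(Y-F_\beta)^2+\lambda^2|\mathcal M|$ over $|\mathcal M|\le\bar s$ and $\beta\in\mathcal F_{\mathcal M}$.

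2. Keeping $\tilde\beta$, repeat the following $\lceil\log^2n\rceil$ times. Compute $W$ and the outputs of $q$ trees from the predictors $\{1\}\cup\mathcal M$. Insert these outputs in (2.2), and evaluate its component $\hat\Phi_j$ for every $j\ge2$ outside $\mathcal M$. Add to $\mathcal M$ the $\bar s$ indices with largest $|\hat\Phi_j|$, or all indices if fewer remain.

Screening uses $o(n)$ observations. We then apply Section 2.2 to the remaining observations and the predictors $\{1\}\cup\mathcal M$.

## 3 Main Results

Assumptions (A1)–(A5) are listed in Section 4.1. Let $f$ be the density of $U$, and write $\mathcal Dp=(fp)'/f$. For $v\in\mathbb R^d$, put
$$\mu_v(u)=E(X^Tv\mid U=u),\qquad c_{k,v}(u)=E\{e(X^Tv)^k\mid U=u\},\qquad \dot m_v=-m'\mu_v-\mathcal Dc_{1,v}.$$
For $v\in\mathbb R^{d-1}$ and $V=X^TJv$, define the score $\psi$ and the symmetric matrix $H$ by
$$v^T\psi=e\,(m'V+\dot m_{Jv}),\qquad v^THv=E\big(m'^2V^2+m'\,\mathcal Dc_{2,Jv}-\dot m_{Jv}^2\big).$$
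Functions without an argument are evaluated at $U$. Finally, put
$$\Psi=\sum_{i\in\mathbb Z}E\{\psi(Z_0)\psi(Z_i)^T\},\qquad\Omega=H_{SS}^{-1}\Psi_{SS}H_{SS}^{-1}.$$

The first theorem gives an expansion of the unpenalized estimator.

**Theorem 1.** *Assume (A1)–(A4) with $r>1$, $d\le n^\delta$ and (2.1). For any unit vectors $a=a_n$ and any $\eta>0$,*
$$a^T(\check\theta^*-\theta_0^*)=a^TH^{-1}P_{\mathcal B_*}\psi+O_P\{n^\eta(n^{-1/2-\gamma}+N^{1-2r})\}.$$

The remainder is $o_P(n^{-1/2})$ when
$$\frac1{4r-2}<\nu<\min\Big\{\frac13,\frac{1-\delta}2\Big\}.\tag{3.1}$$
Such a $\nu$ exists exactly when $r>5/4$ and $\delta<\delta_r$.

**Theorem 2** (Oracle property). *Assume (A1)–(A5) with $r>5/4$. Let $d\le n^\delta$ with $\delta<\delta_r$, and choose $\nu$ as in (3.1). Suppose $\lambda\ge n^{-1/2+\eta}$ for some $\eta>0$, and $\theta_{\min}/\lambda\to\infty$.*

1. *(Sparsity) With probability tending to one, $\hat Q$ has a unique global minimizer, and its support is $S$.*
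2. *(Asymptotic normality) If $\mathbf C_n$ has a fixed number of rows and $\mathbf C_n\mathbf C_n^T\to\Sigma$, then*
$$\sqrt n\,\mathbf C_n\Omega^{-1/2}(\hat\theta_S-\theta_{0,S})\to N(0,\Sigma)\quad\text{in distribution.}$$

**Remark 1.** If the model is correct, then $c_{k,v}=0$. Hence $\psi=e\,m'J^T\{X-E(X\mid U)\}$ and $H=J^TE\{m'^2\operatorname{Cov}(X\mid U)\}J$. In that case $\Omega$ is the usual covariance of profile least squares on the active predictors, so the bias correction costs no variance.

**Theorem 3** (Ultra-high dimension). *Assume (A1)–(A5), (3.1) and $|S|\le\bar s$. Suppose that either $d=n^{O(1)}$ or the observations are independent. If $\lambda\to0$, $\lambda\ge n^\eta\sqrt{L/n}$ for some $\eta>0$, and $\theta_{\min}/\lambda\to\infty$, then the estimator of Section 2.3 satisfies both conclusions of Theorem 2.*

**Remark 2.** Theorem 3 covers every sparsity exponent below $\delta_r$. Its signal condition has no factor $\sqrt{|S|}$, unlike those of [18] and [4].

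The last theorem shows that $\delta_r$ cannot be increased.

**Theorem 4** (Lower bound). *Let $r>1$, $0<\delta<1$, $d=\lfloor n^\delta\rfloor$, and $h=n^{-\omega}$ with $\omega>(1-\delta)/2$. There are two families $\mathcal P_{0n},\mathcal P_{1n}$ of laws of independent observations with $X\sim N(0,\mathbf I)$ that have the following properties.*

1. *For large $n$, all satisfy (A1)–(A5) with common constants.*
2. *We have $\theta_{0,2}=0$ on $\mathcal P_{0n}$ and $\theta_{0,2}\asymp h^{2r-1}$ on $\mathcal P_{1n}$. Every other nonzero coefficient is at least a constant times $d^{-1/2}$.*
3. *For every test between the families, the two worst-case error probabilities sum to at least $1-o(1)$.*

**Remark 3.** If $\delta>\delta_r$, we can take $\omega<1/(4r-2)$. Then all nonzero coefficients exceed $n^{-1/2}$ by a power of $n$, so the signal condition of Theorem 2 can be met. Yet any procedure fails, along some sequence of these laws, to select consistently. Any estimator of $\theta_{0,2}$ likewise fails to be root-$n$ consistent. If also $r\ge5/4$, let $\nu$ and $\omega$ approach $(1-\delta)/2$ in Theorems 1 and 4. The best rate for one coefficient is then $(d/n)^{r-1/2}$, up to arbitrarily small powers of $n$.

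## 4 Proof of Theorems

### 4.1 Assumptions

Constants do not depend on $n$. We write $p\in\mathcal H^a$ if the Hölder $C^a$ norm of $p$ on $[-t,t]$ is at most $Kt^K$ for all $t\ge1$.

(A1) We have $\theta_{0,1}\ge2c$. For some $\kappa>0$ and all $\theta\in\Theta_c$,
$$R(\theta)-R(\theta_0)\ge\kappa|\theta-\theta_0|^2,\qquad\|m_\theta(X^T\theta)-m(U)\|_2\le K|\theta-\theta_0| .$$

(A2) For all unit $v$, $E\exp(|X^Tv|/K)\le2$. For each $t\ge1$, $\|Y\|_t\le K_t$.

(A3) The density $f$ is positive on $\mathbb R$. Uniformly in unit $v$, the functions $\log f$, $m$ and $c_{1,v}$ are in $\mathcal H^r$, and $\mu_v\in\mathcal H^{r-1}$. For each $k\ge2$, $c_{k,v}\in\mathcal H^1$ uniformly in unit $v$, with a constant depending on $k$.

(A4) The strong mixing coefficients of $(Z_i)$ satisfy $\alpha(k)\le K\exp(-k/K)$.

(A5) The eigenvalues of $\Psi_{SS}$ are bounded away from zero.

**Remark 4.** The first inequality in (A1) is a quantitative form of the identification condition of [18]. The second is automatic in a correct model with Lipschitz link. Assumption (A4) is the mixing condition of [18], with constants uniform in $n$. Assumptions (A2) and (A3) replace the condition in [18] that every pair of projections has a $C^r$ density bounded below on a square. They allow unbounded predictors and require smoothness only along $\theta_0$. They also ask for full support of $U$ and all moments of $Y$, so the two sets of conditions are not nested.

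### 4.2 Preliminary Results

We write $\xi\prec a_n$, or $\xi=O_\prec(a_n)$, if $\|\xi\|_t\le C_{t,\eta}n^\eta a_n$ for all $t\ge1$ and $\eta>0$. This includes deterministic $\xi$, and is uniform in any parameters present. The relation is preserved by products and by maxima of $n^{O(1)}$ terms. A term is *negligible* if it is $O(n^{-D})$ for every $D$. Truncation at $n^\eta$ shows that
$$\xi\prec1,\ \ \xi'\prec n^C\quad\Longrightarrow\quad\|\xi\xi'\|_j\prec\|\xi'\|_j+\text{negligible},\qquad j=1,2.\tag{4.1}$$

Put $\tau=n^{-\gamma}$, $\epsilon=\tau^2/N$, $\Lambda=\sqrt{N/\rho}$ and $\mathfrak b=N^{1-2r}+\rho$. The lemmas use the tuning parameters only through
$$\sqrt{d/n}+\sqrt{N/n}+N^{-r}+\sqrt\rho\lesssim\epsilon,\qquad N\le\Lambda\le\tau\sqrt n,\qquad\tau^q\le1/n.\tag{4.2}$$

**Lemma 1** (Mixing).

*(a) Let $\xi_1,\dots,\xi_k\prec n^C$, with $k$ fixed, depend on time intervals at least $\log^2n$ apart. Then $E\prod\xi_j-\prod E\xi_j$ is negligible.*

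*(b) Let $M(Z)$ be a matrix with at most $n$ rows and columns. Suppose $\|EMM^T\|+\|EM^TM\|\prec\sigma^2$ and $\|M\|\prec\Xi$. For any interval $\mathcal B$ of length at most $n$,*
$$\Big\|\sum_{i\in\mathcal B}\{M(Z_i)-EM\}\Big\|\prec\sigma\sqrt{|\mathcal B|}+\Xi .$$

*(c) Let $\tilde\beta$ take at most $\exp(n^{1-\eta})$ values, for some $\eta>0$. Let the events $E_\beta$ depend on data at least $n_0$ steps later than $\tilde\beta$. Then $P(E_{\tilde\beta})-\sum_\beta P(\tilde\beta=\beta)P(E_\beta)$ is negligible.*

*Proof.* For (a), apply Davydov's inequality $|\operatorname{Cov}(\xi,\xi')|\le12\alpha^{1/2}\|\xi\|_4\|\xi'\|_4$ repeatedly.

For (b), scale so that $\Xi=1$ and pass to the symmetric dilation of $M$. Split $\mathcal B$ into progressions of step $\lceil\log^2n\rceil$. For the centered sum $G$ over one progression and even $t$, we have $\|G\|^t\le\operatorname{tr}G^t\le2n\|G\|^t$. The trace has $n^{O(1)}$ monomials. By (a), its expectation changes negligibly if the observations are made independent.

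Now truncate at $\|M\|\le n^\eta$ and apply the matrix Bernstein inequality [17]. For independent centered symmetric $p\times p$ summands of norm at most $B$, it states that
$$P(\|G\|\ge x)\le2p\exp\{-x^2/(2\|EG^2\|+2Bx/3)\}.$$
Taking $t$ large absorbs the factor $(2n)^{1/t}$.

In (c), each value of $\beta$ contributes an error of at most $\alpha(n_0)$. ∎

Let $w=f+\rho$ and $\omega_j=\int B_jw$. For $b\in\mathcal G$ and $x=(v,b)$, define
$$\|b\|^2=\int b^2w,\qquad\|x\|^2=|v|^2+\|b\|^2,\qquad\|x\|_+=N\|x\|+\|b\|_\infty .$$
The procedure does not depend on the basis of $\mathcal G$, so we analyze it in an orthonormal basis for this norm. Let $\mathcal L=E\ell$, let $g_0$ minimize $\mathcal L(\theta_0^*,\cdot)$, and put $\beta_0=(\theta_0^*,g_0)$. We call $\beta$ *near* if $\|\beta-\beta_0\|\prec\tau/N$ and $\|g\|_\infty+\|g'\|_\infty\prec1$.

For a function $p$, multiply by a smooth cutoff equal to one on $[-T/2,T/2]$ and zero outside $[-3T/4,3T/4]$. Let $Qp\in\mathcal G$ be the quasi-interpolant of the product. The map $Q$ is linear. Its uniform error is $O(N^{-a})$ times the $C^a$ norm of the product, for $0<a\le r$. For $a>1$, the error in the first derivative is $O(N^{1-a})$ times that norm; see [6, Chapter 7].

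**Lemma 2** (Splines).

*(a) For $b\in\mathcal G$ and $1\le k\le2q+2$, we have $\|b\|_\infty\lesssim\Lambda\|b\|$ and $\|b^{(k)}\|_\infty\lesssim N^{k-1}\|b'\|_\infty\lesssim N^k\|b\|_\infty$.*

*(b) At near points, $P(X^T\theta\in\operatorname{supp}B_j)\lesssim\omega_j$, and $\|b^{(k)}(X^T\theta)\|_2\lesssim N^k\|b\|$ for $0\le k\le2q+2$.*

*(c) Let $\Gamma$ be a symmetric bilinear form with $\frac12\|b\|^2\le\Gamma(b,b)\le2\|b\|^2$. Suppose $\Gamma(B_i,B_j)=0$ when the supports are disjoint. Then $\|b\|_\infty\lesssim\max_j|\Gamma(b,B_j)|/\omega_j$.*

*(d) Let $\zeta=g_0-m$. On $[-T,T]$, $|\zeta|\prec N^{-r}+\rho/w$ and $|\zeta'|\prec N^{1-r}+\rho/w$. Moreover, $\|\zeta(U)\|_2\prec\epsilon$, $\|\zeta'(U)\|_2\prec\tau^2$, and $\|g_0\|_\infty+\|g_0'\|_\infty\le M_n$ for large $n$.*

*Proof.* On $[-2T,2T]$, $|(\log w)'|$ is bounded by a power of $\log n$. Thus $w$ varies by a factor $1+o(1)$ over any fixed number of knot intervals, and $\omega_{j+1}/\omega_j\to1$ uniformly. For $b=\sum b_jB_j$, equivalence of norms on each polynomial piece gives
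$$\|b\|^2\asymp\sum\omega_jb_j^2,\qquad\|b\|_\infty\asymp\max|b_j|,\qquad|b^{(k)}|^2\lesssim N^{2k}\sum b_j^2\,1_{\operatorname{supp}B_j}.$$
Since $\omega_j\gtrsim\rho/N$, part (a) follows, with Markov's polynomial inequality for the derivatives. At near points, $P(|X^T\theta-U|>1/N)$ is negligible by (A2). This gives (b).

For (c), the matrix $\Gamma(B_i,B_j)/\sqrt{\omega_i\omega_j}$ has fixed bandwidth, and its spectrum lies in a fixed compact subset of $(0,\infty)$. By [5], the inverse of such a matrix has entries $O(\varrho^{|i-j|})$ for a fixed $\varrho<1$. Therefore
$$|b_i|\lesssim\sum_j\varrho^{|i-j|}\sqrt{\omega_j/\omega_i}\;|\Gamma(b,B_j)|/\omega_j ,$$
and $\omega_j/\omega_i\le\{1+o(1)\}^{|i-j|}$.

For (d), $g_0$ is the $L^2(w)$ projection of $m_\rho=mf/w$. The ratio $f/w$ is the logistic function of $\log f-\log\rho$. Hence the $C^r[-T,T]$ norm of $m_\rho$ is bounded by a power of $\log n$. By (A2) and the bound on $(\log f)'$, $f$ is negligible on $T/2\le|u|\le T$. So are $m_\rho$ and $m_\rho'$.

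Apply (c) to $g_0-Qm_\rho$, with $\Gamma$ the inner product, and then apply (a). On $[-T,T]$ this gives $|g_0-m_\rho|\prec N^{-r}$ and $|g_0'-m_\rho'|\prec N^{1-r}$, with only logarithmic factors hidden. Finally, $m-m_\rho=m\rho/w$ and its derivative are $\prec\rho/w$, and $\int_{-T}^Tf\rho/w\le2T\rho$. The region $|U|>T$ contributes negligibly. ∎

We next bound the derivatives of the loss. For directions $x_j=(v_j,b_j)$ indexed by a set $I$ of size $k\ge1$, write $F_I=\nabla^kF_\beta[x_j:j\in I]$. Then
$$F_I=D_Ig+\sum_{j\in I}D_{I\setminus j}b_j,\tag{4.3}$$
where $D_Ib$ is the derivative of $\theta^*\mapsto b(X^T\theta)$ in the directions $v_j$, $j\in I$. Near $\theta_0^*$, the derivatives of $\theta^*\mapsto\theta$ are bounded independently of $d$. Thus, for nonempty $I$, $D_Ib=\sum_{i=1}^{|I|}b^{(i)}(X^T\theta)\xi_i$ with $\xi_i\prec\prod|v_j|$. By Lemma 2 and (4.1), at near points,
$$\|F_I\|_2\prec N^{k-1}\prod\|x_j\|,\qquad F_I\prec\Lambda N^{k-1}\prod\|x_j\|,\qquad F_I\prec\prod\|x_j\|_+ .\tag{4.4}$$
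Apart from the deterministic ridge term,
$$\nabla^k\ell[x_j:j\in I]=-(Y-F_\beta)F_I+\sum F_{I'}F_{I''},\tag{4.5}$$
where the sum runs over unordered partitions of $I$ into two nonempty sets.

Let $\Pi v=Q\dot m_{Jv}$. Then $\|\Pi v\|\lesssim|v|$, $\|\Pi v\|_\infty\prec|v|$ and $\|(\Pi v-\dot m_{Jv})(U)\|_2\prec\tau|v|$. Define the symmetric operator $A_*$ by
$$\langle x,A_*x\rangle=v^THv+\|b-\Pi v\|^2 .$$

**Lemma 3** (Population loss).

*(a) $\|\nabla\mathcal L(\beta_0)\|\prec\mathfrak b$, and $E\psi=0$.*

*(b) At near points, $\|\nabla^2\mathcal L-A_*\|\prec\tau$ and $\|\nabla^k\mathcal L\|\prec N^{k-2}$ for $3\le k\le q+2$.*

*(c) For large $n$, $\frac32\kappa\mathbf I\preceq H\preceq C\mathbf I$. Hence $A_*$ and $A_*^{-1}$ are bounded.*

*Proof.* First let $\theta$ vary freely in $\mathbb R^d$; the bounds (4.4) still hold. Take $\|(v,b)\|\le1$ and $V=X^Tv$, and drop the subscript $v$. We repeatedly use the integration by parts $E(p\,g')=-E(g\,\mathcal Dp)$.

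We have $\frac12E\{Y-m(X^T\theta)\}^2\ge R(\theta/|\theta|)$, with equality at $\theta_0$. So $\theta_0$ locally minimizes the left side, and $E(em'V)=0$. This gives $E\psi=0$ and
$$\partial_v\mathcal L(\beta_0)=-E\{(e-\zeta)(m'+\zeta')V\}=-E(\zeta\dot m)+E(\zeta\zeta'\mu).$$
The last term is $\prec\mathfrak b$ by Lemma 2(d). The normal equations for $g_0$ give
$$E(\zeta\dot m)=E\{\zeta(\dot m-Q\dot m)\}-\rho\int g_0\,Q\dot m\prec(N^{-r}+\rho)N^{1-r}+\rho .$$
The gradient in $g$ is zero, so (a) follows.

Let $k\ge2$, and put $F_k=g_0^{(k)}V^k+kb^{(k-1)}V^{k-1}$. By (4.4), the products in (4.5) have expectations $\prec N^{k-2}$, and $E(\zeta F_k)\prec\tau^2N^{k-2}$. Integration by parts gives
$$-E(eF_k)=E\{g_0^{(k-1)}\mathcal Dc_k+kb^{(k-2)}\mathcal Dc_{k-1}\}\prec N^{k-2}.$$
By polarization, $\|\nabla^k\mathcal L(\beta_0)\|\prec N^{k-2}$ for $2\le k\le2q+2$. For $k=2$, replacing $g_0'$ by $m'$ gives
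$$\nabla^2\mathcal L(\beta_0)[x,x]=\|b\|^2-2E(b\dot m)+E(m'^2V^2+m'\mathcal Dc_2)+O_\prec(\tau).$$

Return to the coordinates $\theta^*$. The chain rule preserves these bounds and adds $O_\prec(\mathfrak b)$ to the Hessian. Completing the square gives $\|\nabla^2\mathcal L(\beta_0)-A_*\|\prec\tau$.

At any near point, (4.4) and (4.5) give the cruder bound $\|\nabla^k\mathcal L\|\prec N^{k-1}$. Use it for the remainder in a Taylor expansion about $\beta_0$:
$$\|\nabla^k\mathcal L(\beta)\|\prec\sum_{j<q}N^{k+j-2}(\tau/N)^j+N^{k+q-1}(\tau/N)^q\prec N^{k-2}.$$
The case $k=3$ extends the Hessian bound to near points. This proves (b).

The upper bound in (c) follows from (A2) and (A3). For the lower bound, take $|v|=1$, $x=(v,\Pi v)$ and $t=\tau/N$. The segment from $\beta_0$ to $\beta_0+tx$ is near, and $\mathcal L(\beta_0)-R(\theta_0)\prec\epsilon^2$. By (A1),
$$\kappa t^2\le\mathcal L(\beta_0+tx)-R(\theta_0)=\tfrac12t^2v^THv+O_\prec(\epsilon^2+t\mathfrak b+\tau t^2).$$
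Since $\mathfrak b\lesssim\epsilon=\tau t$, we obtain $v^THv\ge2\kappa-o(1)$. ∎

**Lemma 4** (Pilot). *There is $\eta_n\to0$ such that, with probability tending to one, $\tilde\beta$ belongs to $\mathcal F_0=\{\beta\in\mathcal F:\|\beta-\beta_0\|\le n^{\eta_n}\epsilon\}$.*

*Proof.* A volume bound gives $\log|\mathcal F|\lesssim(d+NT)\log n\prec n\epsilon^2$. Let $\Delta_\beta=E(Y-F_\beta)^2-Ee^2$. By (A1),
$$\Delta_\beta=\|F_\beta-m_\theta(X^T\theta)\|_2^2+2\{R(\theta)-R(\theta_0)\}\gtrsim|\theta-\theta_0|^2+\|F_\beta-m(U)\|_2^2 .\tag{4.6}$$
Fix $\eta>0$ and set $\xi=\{(Y-F_\beta)^2-e^2\}1\{|Y|+|m(U)|\le n^\eta\}$. The truncation changes the mean negligibly, and affects the sample with negligible probability. Also $|\xi|\lesssim n^{2\eta}$ and $E\xi^2\lesssim n^{2\eta}\Delta_\beta$.

Theorem 2 of [14] states that centered stationary variables bounded by $B$ satisfy, under (A4),
$$P\Big(\Big|\sum_{i\le k}\xi_i\Big|\ge x\Big)\le2\exp\Big\{-\frac{x^2}{C(k\sigma^2+B^2+xB\log^2k)}\Big\},\qquad\sigma^2=\sum_{i\in\mathbb Z}|\operatorname{Cov}(\xi_0,\xi_i)|.$$
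Here $\sigma^2\lesssim E\xi^2\log^2n$, up to a negligible term. Hence, for $x\ge1$ and large $n$, with probability at least $1-2\exp(-x)$,
$$|P_{\mathcal B}\xi-\Delta_\beta|\le\Delta_\beta/2+n^{3\eta}x/n.\tag{4.7}$$

Take $x=\log|\mathcal F|+\log n$. The net point closest to $\beta_0$ has $\Delta_\beta\prec\epsilon^2$. So $\Delta_{\tilde\beta}\le n^{4\eta}\epsilon^2$ with probability tending to one. Since $\tilde g$ is $M_n$-Lipschitz and $\rho\int(\tilde g-g_0)^2\prec\epsilon^2$, (4.6) gives $\|\tilde\beta-\beta_0\|\le n^{3\eta}\epsilon$. Let $\eta$ decrease slowly to zero. ∎

By Lemma 1(c), we may now regard $\tilde\beta$ as a deterministic point of $\mathcal F_0$, provided our bounds are uniform over $\mathcal F_0$. Write $\tilde U=X^T\tilde\theta$, and let $\tilde J$ be the Jacobian at $\tilde\theta$.

**Lemma 5** (Curvature). *We have $\|\hat A-A_*\|\prec\tau$.*

*Proof.* Let $\mathbf u$ and $\mathbf u'$ list the orthonormal basis functions and their derivatives at $\tilde U$. Let $\mathbf x=\tilde J^TX$, so that $|\mathbf x|\prec\sqrt d$. Lemma 2 gives
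$$|\mathbf u|\lesssim\Lambda,\quad|\mathbf u'|\lesssim N\Lambda,\quad\|E\mathbf u\mathbf u^T\|\lesssim1,\quad\|E\mathbf u'\mathbf u'^T\|\lesssim N^2,\quad E|\mathbf u'|^2\prec N^3.$$
Using (4.1), apply Lemma 1(b) to the random parts of the three blocks of $\nabla^2\ell$:

- The block $\mathbf u\mathbf u^T$ has $\sigma=\Lambda$ and $\Xi=\Lambda^2$.
- The block $\{\tilde g'(\tilde U)\mathbf u-(Y-F_{\tilde\beta})\mathbf u'\}\mathbf x^T$ has $\sigma=N\sqrt{d+N}$ and $\Xi=N\Lambda\sqrt d$.
- The index block is $\xi\mathbf x\mathbf x^T$ with $\xi\prec N$, plus a matrix of norm $\prec1$. It has $\sigma=N\sqrt d$ and $\Xi=Nd$.

In each case $\sigma/\sqrt n+\Xi/n\lesssim\tau$ by (4.2). Lemma 3(b) completes the proof. ∎

Choose $\eta_n\to0$ so slowly that $\mathcal E=\{\|\hat A-A_*\|\le n^{\eta_n}\tau\}$ has probability at least $1-1/n$.

### 4.3 Proof of Theorem 1

**Lemma 6.** *Let $a$ be deterministic with $|a|\lesssim1$. Let $\hat a$ be a function of $\hat A$ with $|\hat a-a|\lesssim\|\hat A-A_*\|$ on $\mathcal E$. Then*
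$$1_{\mathcal E}\{\hat a^T(\check\theta^*-\theta_0^*)-a^TH^{-1}P_{\mathcal B_*}\psi\}\prec\tau n^{-1/2}+\mathfrak b .$$

*Proof.* The left side is a polynomial of bounded degree in $1_{\mathcal E}$, the entries of $1_{\mathcal E}W$ and $1_{\mathcal E}\hat a$, and the entries of the block averages. Its coefficients, its number of terms and the moments of its variables are polynomially bounded. By Lemma 1(a), each even moment changes negligibly when the blocks are made independent. We therefore assume independent blocks and condition on a value of $\hat A$ in $\mathcal E$.

Regard $A_k=\nabla^{k+1}\mathcal L(\tilde\beta)/k!$ as a vector-valued $k$-linear map. Define
$$\Phi(x)=\sum_{k=0}^qA_k[x,\dots,x],\qquad\bar x_0=0,\qquad\bar x_{l+1}=\bar x_l-W\Phi(\bar x_l),$$
and write $\bar x_l=(\bar v_l,\bar b_l)$.

*Step 1: convergence of the iteration.* Let $x_*=\beta_0-\tilde\beta$. Lemma 3 and Taylor's formula give $\|\Phi(x_*)\|\prec\mathfrak b+N^q\epsilon^{q+1}\prec\mathfrak b$. For $\|x\|,\|x'\|\prec\epsilon$, they also give
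$$\Phi(x)-\Phi(x')=A_*(x-x')+O_\prec(\tau\|x-x'\|).\tag{4.8}$$
By the definition of $W$, we have $\mathbf I-WA_*=\mathsf N+O_\prec(\tau)$, where $\mathsf N(v,b)=(0,\Pi v)$. Thus
$$\bar x_{l+1}-x_*=\mathsf N(\bar x_l-x_*)+O_\prec(\tau\|\bar x_l-x_*\|+\mathfrak b).$$
Inductively, $\|\bar x_l\|\prec\epsilon$ for $l\le2q$. Since $\mathsf N^2=0$, we get $\|\bar x_{l+2}-x_*\|\prec\tau\|\bar x_l-x_*\|+\mathfrak b$. Hence
$$\|\bar x_{2q}-x_*\|\prec\mathfrak b.\tag{4.9}$$

*Step 2: the bound $\|\bar x_l\|_+\prec1$.* Suppose it holds for $l$. Take one direction in (4.5) equal to $(0,B_j)$ and all others equal to $\bar x_l$. By (4.3), the factor containing $(0,B_j)$ is of the form $D_IB_j$. So the whole expression is $\prec1$ and vanishes unless $\tilde U\in\operatorname{supp}B_j$. Its expectation is $\prec\omega_j$ by Lemma 2(b) and (4.1). The ridge term contributes $\rho\int B_j(\tilde g+\bar b_l)\prec\omega_j$. Therefore
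$$\hat A_{gg}(\bar b_{l+1}-\bar b_l,B_j)=-\langle(0,B_j),\Phi(\bar x_l)\rangle\prec\omega_j .$$
Lemma 2(c), with $\Gamma=\hat A_{gg}$, gives $\|\bar b_{l+1}\|_\infty\prec1$.

*Step 3: fluctuations.* Let $\hat x$ be the output of a node of height $l$, and put $z=\hat x-\bar x_l$. We claim that, for every deterministic unit vector $y$,
$$\langle y,z\rangle\prec n^{-1/2}.\tag{4.10}$$
The dimension is $O(d+NT)$, and each B-spline coefficient is a linear functional of norm $O(\Lambda)$. So (4.10) and Steps 1 and 2 imply
$$\|\hat x\|\prec\epsilon,\qquad\|\hat x\|_+\prec1.\tag{4.11}$$

The claim is trivial for leaves. At height $l+1$, put $z^{(j)}=\hat x^{(j)}-\bar x_l$. Telescoping gives
$$\hat\Phi_{\mathcal B}-\Phi(\bar x_l)=A_1z^{(1)}+\mathcal R_1+\mathcal R_2,\qquad z=(\mathbf I-WA_1)z^{(1)}-W\mathcal R_1-W\mathcal R_2,\tag{4.12}$$
where
$$\mathcal R_1=\sum_{k=2}^q\sum_{j=1}^kA_k[\bar x_l,\dots,\bar x_l,z^{(j)},\hat x^{(j+1)},\dots,\hat x^{(k)}],$$
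$$\mathcal R_2=\sum_{k=0}^q\Big\{\frac1{k!}P_{\mathcal B}\nabla^{k+1}\ell(\tilde\beta)-A_k\Big\}[\hat x^{(1)},\dots,\hat x^{(k)}].$$
The children are independent. Given its siblings, $z^{(j)}$ enters its term of $\langle y,\mathcal R_1\rangle$ through a linear functional of norm $\prec(N\epsilon)^{k-1}\le\tau$. Hence $\langle y,\mathcal R_1\rangle\prec\tau n^{-1/2}$.

For $\mathcal R_2$, condition on the children's outputs $x_j$. Let $\xi=\nabla^{k+1}\ell[y,x_1,\dots,x_k]$ without the ridge term, which cancels. In (4.5), apply one of the first two bounds of (4.4) to the factor containing $y$, and the third bound to the other factor. This gives
$$\|\xi\|_2\prec\prod\|x_j\|_+,\qquad\xi\prec\Lambda\prod\|x_j\|_+ .\tag{4.13}$$
Lemma 1(b) and (4.11) give $\langle y,\mathcal R_2\rangle\prec n^{-1/2}+\Lambda/n\prec n^{-1/2}$. This proves (4.10).

*Step 4: the root.* Take the inner product of the second identity in (4.12) with $(\hat a,0)$. Since $\mathsf N^T(\hat a,0)=0$, the first two terms are $\prec\tau n^{-1/2}$. Moreover,
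$$W^T(\hat a,0)=\hat A^{-1}(\hat a,0)=y_*+O_\prec(\tau),\qquad y_*=(v_*,\Pi v_*),\quad v_*=H^{-1}a.$$
It follows that $\hat a^T(\hat v-\bar v_{2q})=-\langle y_*,\mathcal R_2\rangle+O_\prec(\tau n^{-1/2})$.

For $y=y_*$ and $k\ge1$, the first bound in (4.13) improves to
$$\|\xi\|_2\prec\sum_jN\|x_j\|\prod_{i\ne j}\|x_i\|_+ .$$
Indeed, if the factor containing $y_*$ also contains some $x_j$, the first bound of (4.4) already gives this. Otherwise that factor is $\nabla F_{\tilde\beta}[y_*]\prec1$, and we apply the first bound to the other factor. So the terms with $k\ge1$ contribute $O_\prec(\tau n^{-1/2}+\Lambda/n)=O_\prec(\tau n^{-1/2})$.

For $k=0$, the summand of $-\langle y_*,\mathcal R_2\rangle$ is, before centering,
$$\{Y-\tilde g(\tilde U)\}\{\tilde g'(\tilde U)X^T\tilde Jv_*+(\Pi v_*)(\tilde U)\}.$$
By Lemma 2, each of $\tilde g(\tilde U)-m(U)$, $\tilde g'(\tilde U)-m'(U)$ and $(\Pi v_*)(\tilde U)-\dot m_{Jv_*}(U)$ is $\prec1$ and has $L^2$ norm $\prec\tau$. Also $\|\tilde J-J\|\prec\epsilon$. By (4.1) and Lemma 1(b), replacing the summand by $v_*^T\psi$ changes the centered average by $O_\prec(\tau n^{-1/2})$. Combining this with (4.9) proves the lemma. ∎

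Theorem 1 follows on taking $\hat a=a$, because $\rho\le\tau n^{-1/2}$. ∎

### 4.4 Proof of Sparsity

Assume the conditions of Theorem 2. The matrix $H$ is the Schur complement of $A_*$, so $\|\hat H-H\|\lesssim\|\hat A-A_*\|$ and $\hat H\succeq\kappa\mathbf I$ on $\mathcal E$. Let $t^o$ minimize the quadratic part of $\hat Q$ among vectors supported on $S$. Then
$$t_S^o-\theta_{0,S}=\hat H_{SS}^{-1}\{\hat H(\check\theta^*-\theta_0^*)\}_S .\tag{4.14}$$
Every coordinate of $t^o-\theta_0^*$ and of $\hat H(t^o-\check\theta^*)$ is a contrast covered by Lemma 6. By (3.1) and Lemma 1(b), their maximum is $\prec n^{-1/2}$ on $\mathcal E$, and so is $o_P(\lambda)$.

With probability tending to one, therefore, $\min_{j\in S}|t_j^o|\ge\theta_{\min}/2$ and, for all $u$,
$$\hat Q(t^o+u)-\hat Q(t^o)\ge\sum_{j\notin S}\Big\{\frac\kappa2u_j^2-o(\lambda)|u_j|+\lambda\min(|u_j|,\lambda)\Big\}+\sum_{j\in S}\Big\{\frac\kappa2u_j^2-2.35\lambda^2\,1(|t_j^o+u_j|<3.7\lambda)\Big\}.$$
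A term of the first sum is positive when $u_j\ne0$, as is seen by treating $|u_j|\le\lambda$ and $|u_j|>\lambda$ separately. In the second sum, the indicator can equal one only if $|u_j|\ge\theta_{\min}/4\gg\lambda$. These terms are thus also positive when $u_j\ne0$. Hence $t^o$ is the unique global minimizer, and its support is $S$. ∎

### 4.5 Proof of Theorem 2

It remains to prove normality. For bounded $u$, apply Lemma 6 to (4.14) with $\hat a=\hat H_{\cdot S}\hat H_{SS}^{-1}u$. This gives
$$\sqrt n\,u^T(\hat\theta_S-\theta_{0,S})=\sqrt n\,P_{\mathcal B_*}\xi+o_P(1),\qquad\xi=u^TH_{SS}^{-1}\psi_S .$$
The variables $\xi(Z_i)$ are centered, with bounded moments and geometrically decaying covariances. Their long-run variance is $u^T\Omega u$.

Divide $\mathcal B_*$ into runs of length $\lfloor\sqrt n\rfloor$, separated by $\lceil\log^2n\rceil$ observations. The omitted observations contribute variance $o(n)$ to the sum. The joint characteristic function of the run sums factorizes up to $O\{n\alpha(\lceil\log^2n\rceil)\}=o(1)$. By Lemma 1(b), each run sum has fourth moment $\prec n$, so Lyapunov's condition holds.

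The eigenvalues of $\Omega$ are bounded below by (A5) and Lemma 3(c). Taking $u=\Omega^{-1/2}\mathbf C_n^Tt$ for fixed $t$ and applying the Cramér–Wold device completes the proof. ∎

### 4.6 Proof of Theorem 3

Since $\lambda\to0$, we have $n'\ge n^{2\eta}$ for large $n$, so the required $q$ exists. With $\tau=n'^{-\gamma}$, the screening parameters satisfy (4.2) in every submodel of at most $n^\delta$ predictors. They also satisfy $\Lambda\le\sqrt{n/L}$ and $\mathfrak b\lesssim\sqrt{L/n}$. Any such submodel containing $\{1\}\cup S$ inherits (A1)–(A5), and its matrix $H$ is the corresponding submatrix. All sets used below fit into such a submodel.

*The pilot.* For $\beta\in\mathcal F_{\mathcal M}$, apply (4.7) with
$$x=\log|\mathcal F_{\mathcal M}|+|S|+2L|\mathcal M\setminus S|+\log n .$$
The failure probabilities sum to $O(1/n)$. Compare the minimizer with the point of $\mathcal F_S$ closest to $\beta_0$. For any small $\eta'>0$, with probability tending to one,
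$$\tfrac12\Delta_{\tilde\beta}+\lambda^2(|\mathcal M\setminus S|-|S\setminus\mathcal M|)\le n^{\eta'}(\epsilon^2+|\mathcal M\setminus S|L/n).$$
The penalty absorbs the last term. By (4.6), $\Delta_{\tilde\beta}\gtrsim\theta_{\min}^2|S\setminus\mathcal M|$, which absorbs the negative term. Thus $\Delta_{\tilde\beta}\lesssim n^{\eta'}\epsilon^2$, and the conclusion of Lemma 4 holds.

*The gradient in one round.* Treat $\tilde\beta$ and the current $\mathcal M$ as fixed. This is allowed by independence, or by Lemma 1(c) when $d=n^{O(1)}$. Let $u$ minimize $u^THu$ subject to $\theta_0^*+u$ being supported in $\mathcal M$, and call the minimum $\mathcal V(\mathcal M)$. Then $(Hu)_{\mathcal M}=0$. Also $|u|\prec\epsilon$, because $\tilde\theta^*-\theta_0^*$ is admissible.

The point $x_{\mathcal M}=x_*+(u,\Pi u)$ involves only the current predictors. By (4.8), $\Phi(x_{\mathcal M})=(Hu,0)+O_\prec(\tau|u|+\mathfrak b)$. Step 1 of Lemma 6 therefore applies to the restricted iteration, with $x_{\mathcal M}$, $H_{\mathcal{MM}}$ and $\tau|u|+\mathfrak b$ in place of $x_*$, $H$ and $\mathfrak b$. On $\mathcal E$, it gives
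$$|\Phi(\bar x_{2q})_I-(Hu)_I|\prec\tau|u|+\mathfrak b\qquad\text{uniformly in }|I|\le\bar s.\tag{4.15}$$
Steps 2 and 3 are unchanged. We claim that, with probability $1-O(1/n)$,
$$\max_j|\hat\Phi_j-\Phi(\bar x_{2q})_j|\le n^{\eta/2}\sqrt{L/n}.\tag{4.16}$$
By (4.12) and the decoupling argument of Lemma 6, each difference is $\prec n^{-1/2}$ on $\mathcal E$. This proves (4.16) for polynomial $d$.

For independent observations we use exponential bounds, conditionally on $\hat A$. At a node whose children output $x_j=(v_j,b_j)$, put
$$\Upsilon=1+|Y|+|X^{(1)}|+\sum_j|X_{-1}^Tv_j|/|v_j| .$$
Here $X^{(1)}$ is the first coordinate of $X$, $X_{-1}$ lists the others, and $0/0=0$. Leaves are *regular*. Any other node is regular if its children are regular, $\|x_j\|\le n^{\eta'}\epsilon$, $\|x_j\|_+\le n^{\eta'}$, and $\Upsilon\le n^{\eta'}$ throughout its block. Count the evaluation of $\hat\Phi$ as one more node. By (4.11) and (A2), all nodes are regular except with negligible probability.

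For unit $y=(v,b)$, (4.3), (4.5) and Lemma 2(a) bound the variable $\xi$ of (4.13) by
$$C\Lambda M_n^2\,\Upsilon^{q+2}(1+|X_{-1}^Tv|)\prod_j(1+\|x_j\|_+).$$
Given children that satisfy the stated bounds, $\xi\,1(\Upsilon\le n^{\eta'})$ has variance at most $n^{C\eta'}$ and sub-exponential norm at most $n^{C\eta'}\Lambda$. Its mean differs negligibly from $E\xi$. Splitting its moments at $n^{C\eta'}\Lambda\log^2n$ verifies Bernstein's moment condition at that scale. Except with probability $2\exp(-3L)$, its centered average is therefore at most
$$n^{C\eta'}\big(\sqrt{L/n}+\Lambda L/n\big)\le2n^{C\eta'}\sqrt{L/n}.$$

Regularity of a node depends only on its subtree. We may thus induct through (4.12), conditioning on siblings as before, to get
$$P\big(\text{the node is regular},\ |\langle y,z\rangle|>n^{C\eta'}\sqrt{L/n}\big)\le C\exp(-3L).$$
The same bound holds for each difference in (4.16). The constant in the exponent of $n$ depends only on $q$. Take $\eta'$ small and sum over $j\le d$ to obtain (4.16).

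*Progress in one round.* Suppose $k=|S\setminus\mathcal M|\ge1$. Then $|u|\ge\sqrt k\,\theta_{\min}$. By (4.15) and (4.16), $|\hat\Phi_I-(Hu)_I|=o(|u|)$ for every set $I$ of $k$ indices outside $\mathcal M$. Since $u$ is supported in $\mathcal M\cup S$,
$$\kappa|u|^2\le u^THu\le|u|\,|(Hu)_{S\setminus\mathcal M}|.$$
So the set $I$ of the $k$ largest scores satisfies $|(Hu)_I|\ge\kappa|u|/2$, and it is added to $\mathcal M$. Replacing $u$ by $u-(Hu)_I/C$ lowers the quadratic form by at least $|(Hu)_I|^2/C$. Thus $\mathcal V$ falls by a fixed proportion.

Initially $\mathcal V=O(1)$, whereas $\mathcal V\ge\kappa\theta_{\min}^2\ge\kappa/n$ as long as $S\not\subset\mathcal M$. Hence the final set contains $S$ with probability tending to one, and it has fewer than $n^\delta-1$ elements. Fixing this set as above and applying Theorem 2 completes the proof. ∎

### 4.7 Proof of Theorem 4

*Construction.* Let $\chi_0,\chi_1$ be smooth, even functions with values in $[0,1]$ and disjoint compact supports. Take $\chi_1\not\equiv0$, $|\chi_0'|\le2$, and $\chi_0=1$ on a large fixed interval. For $\phi\in\mathbb R^{d-3}$, put $\vartheta=(1,0,0,\phi^T)^T$ and
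$$z_\phi(x)=h^r\chi_1(x_3)\{\cos(x^T\vartheta/h)-\sin(x_2)\sin(x^T\vartheta/h)\}.$$
With $\varphi$ the standard normal density, let $Y$ given $X=x$ have density
$$\varphi\{y-\chi_0(x_3)x^T\vartheta\}\{1+z(x)\operatorname{sgn}y\}.$$
Take $z=0$ in $\mathcal P_{0n}$ and $z=z_\phi$ in $\mathcal P_{1n}$. In both families, the coordinates of $\phi$ range over $[\frac12d^{-1/2},\frac32d^{-1/2}]$, so $1\le|\vartheta|\le2$. The density is valid because $z$ vanishes wherever $\chi_0\ne0$. The regression function is
$$\mathsf m(x)=\chi_0(x_3)x^T\vartheta+\sqrt{2/\pi}\,z(x).$$

*Verification of the assumptions.* Assumptions (A2) and (A4) are immediate. For any unit $\theta$, the conditional law of $X$ given $X^T\theta=u$ is that of $u\theta+X^\perp$, where $X^\perp$ is Gaussian and does not depend on $u$. Along every line, $z$ has bounded $C^r$ norm. Taking expectations gives (A3).

For (A1), let $\theta,v$ be orthonormal, and let $E_\theta$ denote conditional expectation given $X^T\theta$. The operator $G=(x^T\theta)\partial_v-(x^Tv)\partial_\theta$ generates rotations and is skew-adjoint for the Gaussian law. Along the circle $\theta\cos t+v\sin t$, the derivatives at $t=0$ are
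$$R'=\langle GE_\theta\mathsf m,\mathsf m\rangle,\qquad R''=\langle GE_\theta\mathsf m,G\mathsf m\rangle-\|E_\theta G\mathsf m\|_2^2 .$$
The derivative of $m_\theta(X^T\theta)$ is $E_\theta G\mathsf m-GE_\theta\mathsf m$, and $GE_\theta\mathsf m=-(X^Tv)E_\theta\partial_\theta\mathsf m$.

Put $\|\mathsf m\|_*=\|\mathsf m\|_2+\||\nabla\mathsf m|\|_4$. These formulas prove the second inequality in (A1). They also show that $R-EY^2/2$ and $R''$ are quadratic forms in $\mathsf m$, continuous for $\|\cdot\|_*$ uniformly in $d,\theta,v$.

Let $c=1/8$ and $\bar\vartheta=\vartheta/|\vartheta|$. Let $\mathcal C$ be the spherical cap of angular radius $1/8$ about $\bar\vartheta$; on it, $\theta_1\ge3/8$. For the linear function $x^T\vartheta$, the risk is a constant minus $\frac12(\theta^T\vartheta)^2$. Its second derivatives on $\mathcal C$ lie in $[0.9,4]$. On the part of $\Theta_c$ outside the interior of $\mathcal C$, it exceeds its minimum by a fixed amount.

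By the choice of $\chi_0$, and since $r>1$, the distance $\|\mathsf m-x^T\vartheta\|_*$ can be made smaller than any given constant for large $n$. Then $R''\in[\frac12,5]$ on $\mathcal C$, and the gap outside persists. So $R$ has a unique minimizer $\theta_0$, interior to $\mathcal C$, and (A1) holds.

For (A5), note that $\operatorname{Var}(Y\mid X)\ge1/2$, that $X^TJv$ is independent of $U$, and that $Em'(U)=E(YU)\ge1/2$. Hence $E(v^T\psi)^2\ge|v|^2/8$.

*Location of the minimizer.* Let $\mathbf e_2$ be the second coordinate vector. Reflection through $\operatorname{span}(\vartheta,\mathbf e_2)$ preserves $\mathsf m$ and $\mathcal C$. By uniqueness, $\theta_0=\bar\vartheta\cos t_0+\mathbf e_2\sin t_0$. The bounds on $R''$ give $t_0\asymp-R'(0)$ along this circle.

Put $\xi=X^T\vartheta$ and $p(\xi)=E(Y\mid\xi)$, and let $X^{(j)}$ be the $j$th coordinate of $X$. Then
$$-R'(0)=|\vartheta|\,E\{YX^{(2)}p'(\xi)\}.$$
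This vanishes on $\mathcal P_{0n}$. On $\mathcal P_{1n}$, put $k_0=E\chi_0(X^{(3)})$ and $k_1=\sqrt{2/\pi}\,E\chi_1(X^{(3)})>0$. Then
$$p'(\xi)=k_0-k_1h^{r-1}\sin(\xi/h),\qquad E(YX^{(2)}\mid\xi)=-k_1\exp(-\tfrac12)\,h^r\sin(\xi/h).$$
Consequently,
$$-R'(0)=|\vartheta|k_1^2\exp(-\tfrac12)\,h^{2r-1}E\sin^2(\xi/h)\asymp h^{2r-1}.$$
This proves part 2.

*Indistinguishability.* In both families, give $\phi$ the prior $N(d^{-1/2}\mathbf 1,n^{-1}\mathbf I)$. It puts mass $1-o(1)$ on the permitted box. It therefore suffices to show that the total variation distance between the two mixtures tends to zero.

Condition on all $X_i^{(3)}$ and on all observations with $\chi_0(X_i^{(3)})\ne0$. Their joint law with $\phi$ is the same under both mixtures. The posterior of $\phi$ is Gaussian. With probability tending to one, its precision matrix is at most $10n\mathbf I$, because the Gaussian design matrix has norm at most $3\sqrt n$.

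Under the first mixture, the conditional law of the remaining observations does not involve $\phi$. The conditional likelihood ratio is thus the posterior mean of $\prod_i\{1+z_\phi(X_i)\operatorname{sgn}Y_i\}$. Let $\phi,\phi'$ be independent posterior draws. By the Gaussian characteristic function and $|\vartheta+\vartheta'|\ge2$, the second moment of this ratio is at most
$$E\exp\Big[nh^{2r}\Big\{\exp\Big(-\frac{|\phi-\phi'|^2}{2h^2}\Big)+\exp\Big(-\frac2{h^2}\Big)\Big\}\Big].$$

The ratio $d/(nh^2)$ grows as a power of $n$. So the integrand is $1+o(1)$ on the event $|\phi-\phi'|^2\ge d/(20n)$. The complementary event has probability at most $P(\chi^2_{d-3}\le d/4)\le\exp(-d/C)$. On it, the integrand is at most $\exp(2nh^2)=\exp\{o(d)\}$. The second moment is therefore $1+o(1)$, and the total variation distance tends to zero. This proves part 3. ∎

## 5 Conclusion

For $r>5/4$, the oracle property in single-index prediction is attainable below the dimension exponent $1-1/(2r-1)$ and unattainable above it. The boundary case $\delta=\delta_r$ is not settled here, and no claim is made about the necessity of $r>5/4$. The lower bound uses misspecified laws, so it does not exclude a larger exponent when the model is known to be correct. The estimator is designed to establish the threshold: its pilot is an exhaustive search, and its tree can be large. Attaining the same exponent with a practical algorithm remains a further problem.
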